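# Quantum Graph Convolutional Networks: An Exponential Memory Advantage over Random-Access Algorithms, without QRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum graph convolutional networks (QGCNs) hold node features in logarithmically many qubits. Memory advantages of this kind usually assume a QRAM, or are proved against classical algorithms that must read their input as a stream. This work proves an unconditional exponential advantage with neither assumption. Two explicit networks on the Paley graph are considered, with fixed weights, a cosine activation and $n$ input feature bits. The quantum algorithms read these bits classically and use $O(n)$ time and $O(\log n)$ space. The classical competitor is any randomized, nonuniform algorithm with adaptive random access to the input.

For the first network, the task is to output one node, chosen by the algorithm, together with its class. With random features on a sparse random set of nodes, the quantum algorithm succeeds with probability $0.78$. A linear-time classical algorithm needs $n/\operatorname{polylog} n$ bits to reach $0.51$. The second network defines a promise decision problem for which, for each fixed $k$, classical time $kn$ requires $n^{\Omega(1/k)}$ bits. In both cases, polylogarithmic classical memory forces time $\Omega(n\log n/\log\log n)$.

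## 1 Introduction

Memory is a principal obstacle to running graph neural networks at scale. A convolutional layer [3] produces a hidden feature at every node, and the next layer needs many of these features at once. An algorithm can store them, or it can return to the input and recompute them.

Amplitude encoding suggests a third option. The QGCNs of Liao et al. [2] hold an entire layer in logarithmically many qubits, and San Sebastian Sein et al. [1] identify a regime with an exponential reduction in space. They also point out the *input problem*: loading classical data may cost as much as running the classical model. Their comparison therefore assumes an efficient oracle or QRAM. It leaves a basic question open. Once the loading is paid for, does an advantage remain over the best classical algorithm?

Unconditional memory advantages are known when the classical algorithm is restricted in how it sees the data. These include online and streaming problems [4–6], learning from samples [7], random-order and multi-pass streams [8, 9], and ordered branching programs [10]. Separations between simultaneous time-space classes are also known for sublogarithmic space [11]. A stored data set, however, can be read in any order, and each read may depend on the earlier ones. The usual reduction to communication across a fixed cut then fails.

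The closest earlier work on such unrestricted algorithms is that of Beame, Jayram and Saks [12], Ajtai [13], and Beame, Saks, Sun and Vee [14]. The last of these proves a time bound $\Omega(n\sqrt{\log(n/S)/\log\log(n/S)})$ at space $S$ for an explicit Boolean function. These papers find two sets of variables on which a program behaves like a communication protocol. Identifying the sets costs a number of bits proportional to their size, which is too much for the standard quantum communication separations.

In this work, that cost is placed almost entirely on one party. The tasks are designed to stay hard even when this party sends more bits than the other party holds. The contributions are as follows:

- **Node classification.** Classifying even one freely chosen node of an explicit two-layer network, on random features, separates $O(\log n)$ qubits from $n/\operatorname{polylog} n$ bits at linear time. This uses features on a sparse generic set of nodes. With features on every node, the bound is $n^{1/4}/\operatorname{polylog} n$ (Theorem 5.1).
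- **Graph classification.** An explicit promise problem is decided in quantum linear time and logarithmic space, but not in randomized linear time and $n^{o(1)}$ space (Theorem 5.2 and Corollary 5.3).
- **No loading assumption.** Every input read and every gate of the quantum algorithms is counted.

To the best of the author's knowledge, these are the first exponential quantum memory advantages, at equal time and without quantum access to the input, over general random-access algorithms.

Sec. 2 fixes the models and Sec. 3 defines the tasks. Sec. 4 gives the quantum algorithms. Sec. 5 states the classical lower bounds, and Sec. 6 relates them to dequantization. Sec. 7 concludes. The lower bounds are proved in the Appendix.

## 2 Classical Networks and Algorithms

Throughout, $N\equiv1\pmod 4$ is a large prime, and
$$\lambda=\lceil 2\log_2N\rceil,\qquad C=\lambda^3 .$$
The Paley graph has nodes $\mathbb F_N=\{0,\dots,N-1\}$, with $i$ adjacent to $j$ when $i-j$ is a nonzero square. Let $\tilde A$ be its adjacency matrix with self-loops. Every closed neighborhood $\mathcal N[i]$ has the odd size $d=(N+1)/2$, and the normalized adjacency matrix is $\hat A=\tilde A/d$. Define
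$$\xi(j-a)=(-1)^{\tilde A_{ja}},\qquad \xi_F(j)=\prod_{a\in F}\xi(j-a)\quad(F\subseteq\mathbb F_N).$$
The function $\xi$ is even.

For features $X\in\{0,1\}^{N\times C}$, both networks start with the convolution $z=\cos(\hat AXW^{(0)})$, where $W^{(0)}=\pi d\,\mathbf 1_C$. If $s_a$ is the parity of the features of node $a$, then
$$z_j=\prod_a\xi(j-a)^{s_a}\in\{\pm1\}. \tag{1}$$

**Classical model.** A deterministic algorithm with time $T$ and space $S$ is a layered branching program with $T+1$ layers of at most $2^S$ states. Each nonfinal state reads an input bit of its choice and moves to the next layer according to the value. Final states carry the output. A randomized algorithm is a distribution over such programs. This includes every random-access machine with $S$ bits of working memory that makes $T$ reads, with computation and random bits free of charge. Space bounds are always taken to be at least $\lambda$.

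**Quantum model.** The input is read classically, one bit at a time. Time counts reads and noiseless gates on at most three bits or qubits. Space counts both bits and qubits.

## 3 Node and Graph Classification

### 3.1 Node classification

The first model is the two-layer network of [3] with a cosine activation:
$$Z=\operatorname{softmax}\big(\hat A\cos(\hat AXW^{(0)})\,W^{(1)}\big),\qquad W^{(1)}=(1,-1).$$
It assigns to node $i$ the class
$$c_i=\operatorname{sign}(h_i),\qquad h_i=d^{-1/2}\sum_{j\in\mathcal N[i]}z_j .$$
The input lists $m$ distinct nodes, where $N^{1/5}\le m\le N$, each followed by its $C$ feature bits. Unlisted nodes have zero features. There are $n=mC$ feature bits, and the node names take only $o(n)$ more.

**Task.** Output a pair $(i,c)$ with $c=c_i$. The algorithm may choose $i$. Its success probability is taken over uniformly random feature bits, with the list fixed.

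Put $\Gamma=\min\{m,N^{1/4}\}$. A list is *generic* if, for every nonempty set $F$ of at most $\Gamma/\lambda^2$ nodes, at least $m/4$ listed nodes $a$ have $\xi_F(a)=-1$. The list of all nodes is generic. A random list is generic with probability $1-o(1)$ (Lemma A.2).

### 3.2 Graph classification

Now every node has two groups of $C$ feature bits, so $n=2NC$. Applying Eq. (1) to each group gives two hidden channels $z^{(1)}$ and $z^{(2)}$. Let $D$ be a power of two with $4\le D\le N^{1/28}$, and put $M=D^{12}$.

The second layer is a hard-attention layer with heads $j=0,\dots,2D-1$. Head $j$ reads the $\log_2M$ consecutive entries of $z^{(1)}$ starting at node $j\log_2M$. It interprets them as the binary digits of an address $v_j\in\{0,\dots,M-1\}$, with $-1$ standing for the digit $1$. It then returns
$$\zeta_j=z^{(2)}_{jM+v_j}.$$
The heads are pooled using the normalized $D\times D$ Walsh–Hadamard matrix $H$:
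$$\Phi=\frac1D\sum_{j,l=0}^{D-1}\zeta_jH_{jl}\,\zeta_{D+l}.$$

**Task.** Decide whether $\Phi\ge1/4$ or $\Phi\le-1/4$, under the promise that one of these holds.

The pooling is Aaronson's Forrelation [16]. The attention layer plays the role of the index gadget of communication complexity [17, 19].

## 4 Quantum Graph Convolutional Networks

### 4.1 Data encoding

The entry $\tilde A_{ja}$ can be computed reversibly with $O(\lambda^2)$ gates and $O(\lambda)$ qubits. Indeed, the binary algorithm for the Jacobi symbol [20] has $O(\lambda)$ rounds, each consisting of a comparison, a conditional swap, a conditional subtraction and a halving. Keeping $O(1)$ branch bits per round makes it reversible.

To encode the hidden layer, the machine reads the features of one node $a$ and computes their parity $s_a$. If $s_a=1$, it applies
$$|j\rangle\longmapsto\xi(j-a)|j\rangle .$$
It then forgets $s_a$ and moves to the next node. By Eq. (1), one pass implements $|j\rangle\mapsto z_j|j\rangle$, at a cost of $O(C)$ per node. The activation needs no separate circuit, because it is realized by the phase.

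### 4.2 Node readout

**Proposition 4.1.** *A one-pass quantum algorithm with time $O(n)$ and space $O(\log n)$ solves node classification, on every generic list, with probability*
$$\frac12+\frac1{2\sqrt\pi}-o(1)>0.78 .$$

*Proof.* Let $\chi$ be the Legendre symbol, and define the filter
$$P_{ij}=\frac{\chi(i-j)}{\sqrt N}+\frac1N .$$
By the quadratic Gauss sum, $P$ is diagonal in the Fourier basis of $\mathbb F_N$, with entries $-\xi(\omega)$. Hence $P$ is orthogonal; in fact $P=\operatorname{sign}(\hat A)$. The same property of the Legendre symbol is used in [21]. The Fourier transform modulo $N$ can be implemented to error $1/N$ with $O(\lambda)$ qubits and $\operatorname{poly}(\lambda)$ gates [22]. The same therefore holds, up to a constant factor in the error, for $P$ and for preparing the uniform state.

Start with an ancilla in $|+\rangle$ and the uniform state on the nodes. Controlled on the ancilla, apply the encoding and then $P$. With $g=Pz$, the result is
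$$\frac1{\sqrt{2N}}\sum_i\big(|0\rangle+g_i|1\rangle\big)|i\rangle .$$
Apply a Hadamard gate to the ancilla and measure both registers, reading the ancilla as a class $c=\pm1$. Up to total error $O(1/N)$, the outcome has the distribution
$$\Pr[(i,c)]=\frac{(1+cg_i)^2}{4N}. \tag{2}$$
Since $\|g\|^2=N$, the success probability for given features is $\frac12+\frac1{2N}\sum_ic_ig_i$.

By genericity and Lemma A.3, any $\lfloor\Gamma/\lambda^2\rfloor$ entries of $z$ are independent uniform signs. Put $h_i'=(N-d)^{-1/2}\sum_{j\notin\mathcal N[i]}z_j$. Then $g_i-(h_i-h_i')/\sqrt2$ tends to zero in $L^2$. Each fixed mixed moment of $(h_i,h_i')$ eventually equals its value for fully independent signs. So this pair converges to two independent standard normal variables, along any sequence of lists and nodes. The second moments are bounded, which gives
$$\mathbb E[c_ig_i]\longrightarrow\frac{\sqrt{2/\pi}}{\sqrt2}=\frac1{\sqrt\pi}$$
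uniformly in $i$. ∎

### 4.3 Graph readout

**Proposition 4.2.** *A three-pass quantum algorithm with time $O(n)$ and space $O(\log n)$ solves graph classification with error at most $1/3$, on every input satisfying the promise.*

*Proof.* Prepare $(2D)^{-1/2}\sum_j|j\rangle|0\rangle$.

In the first pass, for each node $a$ whose first group has odd parity, XOR $\tilde A_{j\log_2M+t,\,a}$ into digit $t$ of the second register, for every $t$. This costs $O(\lambda^3)=O(C)$ gates per node and leaves $|j\rangle|v_j\rangle$.

In the second pass, apply the phase $\xi(jM+v_j-a)$ for each node $a$ whose second group has odd parity. In the third pass, repeat the first to erase $v_j$.

The state is now $(2D)^{-1/2}\sum_j\zeta_j|j\rangle$. Controlled on the leading qubit, apply $H$ to the others. Then apply a Hadamard gate to the leading qubit and measure it. The outcome is $0$ with probability $(1+\Phi)/2$. A constant number of parallel copies decides the problem. ∎

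## 5 Classical Time and Memory Bounds

### 5.1 Bounds

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$ and let $N$ be sufficiently large in terms of $\varepsilon$. Fix a generic list and an integer $k\ge1$. Every randomized algorithm with time at most $kn$ and space*
$$\lambda\le S\le\Gamma\,\lambda^{-150k/\varepsilon}$$
*solves node classification with probability at most $1/2+\varepsilon$. This holds even if the algorithm depends on the list.*

**Theorem 5.2.** *Let $N$ be sufficiently large, and let the integer $k\ge1$ and the power of two $D$ satisfy*
$$\lambda^{11}\le D\le N^{1/(1600k)}.$$
*No randomized algorithm with time at most $kn$ and space at most $D^{1/11}$ solves graph classification with error at most $1/3$.*

The proofs are in Appendices C and D. Supplying $D$ as part of the input gives a single problem that is hard for every $k$.

**Corollary 5.3.** *There is an explicit promise problem, decidable in quantum time $O(n)$ and space $O(\log n)$ with classical access to the input, for which every bounded-error randomized algorithm with time $T$ and space $S\ge\lambda$ satisfies*
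$$\lceil T/n\rceil=\Omega\!\left(\frac{\log n}{\log S}\right).$$

*Proof.* The upper bound is Proposition 4.2. Put $k=\max\{1,\lceil T/n\rceil\}$, and let $D$ be the least power of two that is at least $S^{11}$. Then $D\le S^{12}$, and Theorem 5.2 forces $D>N^{1/(1600k)}$. Hence $k>\log N/(19200\log S)$. Finally $T\geq1$, since the problem is not constant. ∎

### 5.2 Method

Cut the computation into segments. Since a typical bit is read only $O(k)$ times, many bits are read only within the same few segments. Call these segments *inner*, and take a set $\mathcal A$ of such bits. This step follows [12–14].

The remaining segments determine $\mathcal A$ without reading it. So the values on $\mathcal A$ lose little entropy when the states around the inner segments are fixed. The inner segments, in turn, are short, and read almost none of a larger random set $\mathcal B$.

The identity of $\mathcal A$ may depend arbitrarily on the values on $\mathcal B$. This is handled by a union bound over all choices of $\mathcal A$. The union bound requires a failure probability far below $2^{-|\mathcal A|}$, and both networks provide one through high moments. Similar moment arguments appear in unbalanced two-source extractors [15] and in lifting theorems [18, 19].

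### 5.3 Interpreting the results

| Task | Quantum time, space | Classical space at time $O(n)$ | Classical time at polylogarithmic space |
|---|---|---|---|
| Node, $m=\lceil N^{1/5}\rceil$ | $O(n)$, $O(\log n)$ | $\ge n/\operatorname{polylog}n$ | $\Omega(n\log n/\log\log n)$ |
| Node, $m=N$ | $O(n)$, $O(\log n)$ | $\ge n^{1/4}/\operatorname{polylog}n$ | $\Omega(n\log n/\log\log n)$ |
| Graph | $O(n)$, $O(\log n)$ | $\ge n^{\Omega(1)}$ | $\Omega(n\log n/\log\log n)$ |

The memory bound in the first row is optimal up to logarithmic factors, since $O(n)$ bits hold the whole input.

Theorem 5.1 also gives a worst-case sampling separation. The quantum algorithm samples from Eq. (2), up to error $o(1)$, on every input. A classical sampler within total variation distance $1/4$ on every input would classify with probability at least $0.53$. It therefore obeys the same lower bounds.

## 6 Note on Complexity and Dequantization

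The input problem combines two costs: reading the data and storing a compiled circuit. Reading takes linear time on both machines. Storing is unnecessary here, since each gate can be generated when the relevant bits are read.

The dequantization criterion of [1] concerns the loss of a linear QGCN and is based on the stable rank of $\hat A$. The Paley graph has stable rank $N/d<2$. Small stable rank therefore does not make the predictions of a nonlinear network classically cheap.

An easy loss does not imply an easy prediction either. Given labels $Y\in\{\pm1\}^N$, the overlap $N^{-1}Y^TPz$ is the mean of $z_j(PY)_j$ over a uniform node $j$. This variable has second moment one, and it can be computed to constant precision in one pass and logarithmic space. So the overlap can be estimated classically, although the readout in Eq. (2) cannot be reproduced with comparable resources.

## 7 Conclusion

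An exponential memory advantage for QGCNs survives both the cost of loading classical data and the classical freedom to read that data in any order. It holds for node classification and for a decision problem, without complexity assumptions.

The scope is limited in several ways. The graph is fixed and succinctly described, and the weights and activation are chosen for the proof; nothing is claimed about training or natural data sets. The quantum node classifier chooses its node, and the decision problem has a promise. The proved gap is exponential in memory, but the gap in time at small memory is only a factor of order $\log n/\log\log n$. Extensions to sparse graphs, to ReLU networks and to total decision problems remain open.

# APPENDIX

## A Graph preliminaries

The following pseudorandomness of the Paley graph is standard; compare [23].

**Lemma A.1.** *For every nonempty $F\subseteq\mathbb F_N$,*
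$$\Big|\sum_j\xi_F(j)\Big|\le|F|\sqrt N .$$

*Proof.* The bound is trivial if $|F|>\sqrt N$. For $j\notin F$, the value $\xi_F(j)$ equals $(-1)^{|F|}\chi\big(\prod_{a\in F}(j-a)\big)$. Weil's theorem [24, Thm. 5.41] gives $|\sum_j\chi(f(j))|\le(\deg f-1)\sqrt N$ for a nonconstant squarefree polynomial $f$. The points of $F$ contribute at most $|F|\le\sqrt N$ more. ∎

**Lemma A.2.** *The list of all nodes is generic. A uniformly random list of $m\ge N^{1/5}$ distinct nodes is generic with probability $1-o(1)$.*

*Proof.* By Lemma A.1, for nonempty $F$ with $|F|\le N^{1/4}$, at least $0.4N$ nodes have $\xi_F=-1$. Hoeffding's inequality for sampling without replacement bounds the probability that a random list fails for this $F$ by $e^{-0.045m}$. There are at most $2^{m/\lambda}$ sets $F$ to consider. ∎

**Lemma A.3.** *Let some of the feature bits in Eq. (1) be independent and uniform, with the rest fixed. If one of the random bits belongs to a node $a$ with $\xi_F(a)=-1$, then $\mathbb E\prod_{j\in F}z_j=0$.*

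*Proof.* Flipping that bit multiplies the product by $\xi_F(a)$. ∎

## B Decomposing a classical computation

Consider a deterministic program on $n<2^\lambda$ variables, with time at most $kn$ and space $S\ge\lambda$. Let $\mu$ be the uniform distribution on its inputs. Choose $\delta\in(0,1)$, integers $1\le r\le n$ and $b\ge0$, and a set $V$ of at least $n/2$ variables. Put
$$K=\lceil2k/\delta\rceil,\qquad\beta=\delta(r+1)^{-K},\qquad\Lambda=4KS+b\lambda .$$
Cut time into $r$ consecutive segments of at most $2kn/r$ steps each.

Fix a marker variable $i_*\in V$ and a set $\mathcal B$ of variables. On a given input, a segment is *inner* if it reads $i_*$, and *outer* otherwise. The input is *regular* if:

1. there are at most $K$ inner segments;
2. at least $\beta|V|$ variables of $V$ are read by no outer segment;
3. the set $\mathcal B_0$ of variables of $\mathcal B$ read by inner segments has size at most $b$.

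**Lemma B.1.** *Let $i_*$ be uniform in $V$. Independently, let $\mathcal B$ be a random set containing each variable with probability at most $\theta$. Every fixed input is irregular with probability at most*
$$2\delta+\frac{2Kkn\theta}{r(b+1)} .$$

*Proof.* The expected number of inner segments is at most $kn/|V|\le2k$. So condition 1 fails with probability at most $\delta$.

Group the variables of $V$ by the set of segments that read them. At most $(r+1)^K$ groups correspond to sets of at most $K$ segments. Among these, the groups with fewer than $\beta|V|$ members contain at most $\delta|V|$ variables in total. No outer segment reads a variable in the group of $i_*$. So the probability that condition 1 holds and condition 2 fails is at most $\delta$.

Given any $i_*$ satisfying condition 1, the inner segments read at most $2Kkn/r$ variables. Markov's inequality over $\mathcal B$ gives the last term. ∎

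The *label* $\omega$ of a regular input records its inner segments, the states at the start and end of each of them, the final state, and $\mathcal B_0$. The label determines the output. The number of labels is at most
$$2^{K\lambda}\,2^{(2K+1)S}\,2^{b\lambda}\le2^\Lambda .$$

Fix also a rule that selects, from each $U\subseteq V$ with $|U|\ge\beta|V|$, a subset $\mathcal A(U)\subseteq U$ of size at most $L$. Given a label and such a subset $\mathcal A$, put $\mathcal B_1=\mathcal B\setminus(\mathcal A\cup\mathcal B_0)$. Write an input as $(y,w,\sigma)$, where $y$ holds the values on $\mathcal A$, $w$ those on $\mathcal B_1$, and $\sigma$ the rest.

**Lemma B.2.** *For each label $\omega$ there is a family of disjoint subcubes, called blocks, with the following properties.*

- *The free variables of each block form a set $\mathcal A$ selected by the rule.*
- *Every regular input with label $\omega$ lies in a block.*
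- *In the block with free set $\mathcal A$ and fixed values $(w,\sigma)$, these inputs form a cell*
$$\{(y,w,\sigma):y\in R(\omega,\mathcal A,\sigma)\},$$
*where the set $R(\omega,\mathcal A,\sigma)$ does not depend on $w$.*

*Proof.* For a fixed label, define two tests on arbitrary inputs.

The *outer test* runs the program from the start. On reaching a segment recorded as inner, it checks the starting state and jumps to the recorded ending state without reading anything. At the end it checks the final state, that $i_*$ was not read, and that the set $U$ of unread variables of $V$ has size at least $\beta|V|$.

The *inner test* runs each recorded inner segment from its recorded starting state. It checks that each one reads $i_*$ and reaches its recorded ending state. It also checks that, together, they read exactly the variables $\mathcal B_0$ within $\mathcal B$.

If both tests accept, induction over the segments shows that their runs fit together into the actual computation. Thus both accept exactly when the input is regular with label $\omega$.

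The outer test is a decision tree, so its accepting leaves are disjoint subcubes. Split each leaf into blocks by fixing all its unread variables except $\mathcal A(U)$. Within a block, the cell consists of the inputs accepted by the inner test. An accepting run of that test reads nothing in $\mathcal B_1$. Hence its acceptance of $(y,w,\sigma)$ does not depend on $w$. ∎

The cells partition the regular inputs, and the output is constant on each cell. Two counting facts will be used.

**(B1)** The sum of the $\mu$-measures of all blocks, over all labels, is at most $2^\Lambda$.

**(B2)** Suppose that, for each $(\omega,\mathcal A,\sigma)$, at most a fraction $\eta$ of the strings $w$ is declared exceptional. Then the union of the corresponding blocks has $\mu$-measure at most $2^{\Lambda+\lambda L}\eta$.

The first holds because blocks with the same label are disjoint. For the second, each pair $(\omega,\mathcal A)$ contributes measure at most $\eta$, and there are at most $2^{\lambda L}$ choices of $\mathcal A$.

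## C Detailed calculation for node classification

This appendix proves Theorem 5.1. By fixing the random bits, it suffices to treat a deterministic program. Put $\delta=\varepsilon/5$, and take the constants $t_0$ and $\tau$ given by Lemma E.2 for this $\delta$.

### C.1 Parameters

Apply Appendix B to the feature bits, with $V$ consisting of all of them, and with
$$r=\lambda^7,\quad L=32KS,\quad b=\lfloor L/(8\lambda)\rfloor,\quad p=2L\lambda,\quad\theta=L\lambda^3/n .$$
Since $K\le3k/\delta$, the hypothesis gives $S\le\Gamma\lambda^{-10K}$. For large $N$ it follows that
$$k\le K\le\lambda,\qquad\Lambda\le L/4,\qquad\beta\ge\lambda^{-9K},\qquad\lambda\le L\le\Gamma\lambda^{-9K}. \tag{3}$$
A set of $\beta n$ feature bits meets at least $\beta m\ge L$ nodes. Let the rule select exactly $L$ bits, belonging to distinct nodes.

Include each bit in $\mathcal B$ independently with probability $\theta$. Call $\mathcal B$ *good* if, for every nonempty $F$ with $|F|\le pt_0$, it contains more than $2L$ bits of nodes with $\xi_F=-1$.

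By Eq. (3), $pt_0\le\Gamma/\lambda^2$. Genericity therefore makes the expected number of such bits at least $L\lambda^3/4$. The Chernoff bound gives failure probability at most $e^{-L\lambda^3/32}$ for each $F$, and there are at most $2^{2t_0L\lambda^2}$ sets $F$. So $\mathcal B$ is good with probability $1-o(1)$.

The bound of Lemma B.1 is at most $2\delta+16/\lambda$. By averaging, fix $i_*$ and a good $\mathcal B$ for which the irregular inputs have measure at most $3\delta$.

### C.2 Large cells are balanced

Call a cell *small* if it has fewer than $2^{L/2}$ points. Each block has $2^L$ points. By (B1), small cells have total measure at most $2^{\Lambda-L/2}=o(1)$.

Now fix $(\omega,\mathcal A,\sigma)$ such that $R=R(\omega,\mathcal A,\sigma)$ has at least $2^{L/2}$ elements. Let $i$ be the node output under $\omega$. By Eq. (1), the hidden vector factors coordinatewise as
$$z_j=z_j^\sigma z_j^yz_j^w .$$
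Since $|\mathcal A\cup\mathcal B_0|\le2L$ and $\mathcal B$ is good, Lemma A.3 shows that $z^w$ is $pt_0$-wise independent and unbiased when $w$ is uniform.

For $y,y'\in R$, let $F$ be the set of nodes whose bits differ between them. The indicator of $\mathcal N[i]$ is $(1-\xi(j-i))/2$, so
$$\rho(y,y'):=\frac1d\sum_{j\in\mathcal N[i]}z_j^yz_j^{y'}=\frac1{2d}\Big(\sum_j\xi_F(j)-\sum_j\xi_{F\triangle\{i\}}(j)\Big).$$
By Lemma A.1, $|\rho(y,y')|\le3L/\sqrt N$ unless $F=\emptyset$ or $F=\{i\}$. The bits of $\mathcal A$ belong to distinct nodes, so each $y$ has at most two such partners $y'$.

Write $z_I=\prod_{j\in I}z_j$. For $1\le t\le t_0$, define
$$Q_t(z^w)=d^{-t/2}\sum_{I\subseteq\mathcal N[i],\ |I|=t}z_I^\sigma\;\mathbb E_{y\in R}[z_I^y]\;z_I^w .$$
This is the average, over the cell indexed by $w$, of the polynomial $e_t$ of Lemma E.2 in the variables $(z_j)_{j\in\mathcal N[i]}$. Its squared coefficients sum to at most
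$$d^{-t}\sum_{j_1,\dots,j_t\in\mathcal N[i]}\big(\mathbb E_y\,z^y_{j_1}\cdots z^y_{j_t}\big)^2=\mathbb E_{y,y'}\,\rho(y,y')^t\le\Big(\frac{3L}{\sqrt N}\Big)^t+\frac2{|R|}.$$
Lemma E.1 now gives, for the norm over uniform $w$,
$$\|Q_t\|_p^2\le\Big(\frac{3pL}{\sqrt N}\Big)^t+2p^t2^{-L/2}=o(1).$$
Here Eq. (3) was used in the form $pL=o(\sqrt N)$ and $p\le2L^2$.

For large $N$, therefore, $\|Q_t\|_p\le\tau/2$, and Markov's inequality gives $\Pr_w[|Q_t|>\tau]\le2^{-p}$. Declare $w$ exceptional if $|Q_t|>\tau$ for some $t\le t_0$. By (B2), exceptional cells have total measure at most
$$t_0\,2^{L/4+\lambda L-2\lambda L}=o(1).$$

On every remaining cell, Lemma E.2 shows that each value of $c_i$ has probability at most $1/2+\delta$. The output is constant on the cell. The overall success probability is thus at most
$$\tfrac12+\delta+3\delta+o(1)\le\tfrac12+\varepsilon .\qquad∎$$

## D Detailed calculation for graph classification

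This appendix proves Theorem 5.2. Let $\varphi^+$ and $\varphi^-$ be the densities, relative to the uniform distribution on $\{\pm1\}^{2D}$, of the two distributions in Lemma E.3. Write $u(j,v)=z^{(2)}_{jM+v}$ for the table of possible attention values, so that $\zeta_j=u(j,v_j)$.

### D.1 Dense sets of addresses

The next lemma adapts the decomposition of [18] and the index-gadget analysis of [19]. Its probability space for the table is uniform, and its moment $p$ is much larger than the total length of the addresses.

**Lemma D.1.** *Let $\varphi\in\{\varphi^+,\varphi^-\}$ and $p=D^2$. Let $f$ be the indicator of any set of address vectors. For uniform and independent $v$ and $u$, and large $D$,*
$$\Big\|\mathbb E_v\big[f(v)\,(\varphi(\zeta)-1)\big]\Big\|_{L^p(u)}\le O(D^{-1/10})\,\mathbb Ef+2^{-D^{1/5}}.$$

*Proof.* Partition $f^{-1}(1)$ into pieces as follows. While the remaining set $Z$ is nonempty, choose a largest set $J$ of heads for which some assignment $\alpha$ satisfies
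$$\Pr_{v\in Z}[v_J=\alpha]\ge M^{-|J|/2}.$$
The empty set always qualifies. Remove the piece $Z'=\{v\in Z:v_J=\alpha\}$.

By maximality, for nonempty $I$ disjoint from $J$, each value of $v_I$ has probability at most $M^{-|I|/2}$ within $Z'$. Also, $Z'$ has uniform measure at most $M^{-|J|}$, so $Z$ has measure at most $M^{-|J|/2}$. Apply this at the first step with $|J|=s$. All pieces with $|J|=s$ then have total measure at most $M^{-s/2}$.

Fix a piece. On it, $\zeta_J$ is determined by $u$. Expand $\varphi(\zeta_J,\cdot)$ in the Fourier basis of the other coordinates. The constant coefficient is the marginal density $\varphi_J(\zeta_J)$. It bounds every other coefficient in absolute value, since $\varphi\ge0$. Hence
$$\big|\mathbb E_{Z'}\varphi(\zeta)-\varphi_J(\zeta_J)\big|\le\varphi_J(\zeta_J)\sum_{I\ne\emptyset,\ I\cap J=\emptyset}|Q_I(u)|,\qquad Q_I(u)=\mathbb E_{Z'}\prod_{j\in I}u(j,v_j).$$
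The polynomial $Q_I$ is multilinear of degree $|I|$. Its coefficients form a probability vector with entries at most $M^{-|I|/2}$. Their Euclidean norm is therefore at most $M^{-|I|/4}=D^{-3|I|}$. Lemma E.1 gives $\|Q_I\|_p\le D^{-2|I|}$, and so
$$\sum_I\|Q_I\|_p\le(1+D^{-2})^{2D}-1\le3/D .$$

If $|J|\le D^{1/5}$, Lemma E.3 now gives $\|\mathbb E_{Z'}\varphi-1\|_p=O(D^{-1/10})$. For every $J$, the bound $\varphi_J\le2^{|J|}$ gives $\|\mathbb E_{Z'}\varphi-1\|_p\le3\cdot2^{|J|}$. Sum over the pieces with the triangle inequality, and use
$$\sum_{s>D^{1/5}}3\cdot2^sM^{-s/2}\le2^{-D^{1/5}}.\qquad∎$$

### D.2 Hard distributions and parameters

For every nonempty set $F$ of table nodes, $|F|\le2DM\le\sqrt N/2$. By Lemma A.1, at least a quarter of all nodes have $\xi_F=-1$. By Lemma A.3, a uniform input gives a uniform table $u$. This table is independent of $v$, so $\zeta$ is uniform.

Consequently
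$$\mu^\pm(x)=\mu(x)\,\varphi^\pm(\zeta(x))$$
are probability distributions on inputs. By Lemma E.3, $\pm\Phi\ge1/4$ with probability $1-o(1)$ under $\mu^\pm$. A randomized algorithm with error $1/3$ would therefore yield a deterministic program with
$$\Pr_{\mu^+}[\text{accept}]-\Pr_{\mu^-}[\text{accept}]\ge\tfrac13-o(1). \tag{4}$$

Apply Appendix B to this program. Let $V$ be the bits of the first feature group, and take
$$\delta=1/20,\quad K=40k,\quad r=D^{15},\quad b=0,\quad L=2D\log_2M,\quad p=D^2 .$$
The hypotheses give $k\le\lambda\le D^{1/11}$ and $D^{40K}\le N$. Together with $S\le D^{1/11}$, they imply
$$\beta\ge D^{-16K},\qquad\frac L{\sqrt N}\le\frac\beta2,\qquad\Lambda+\log_2\frac1\beta=O(D^{2/11}),\qquad\lambda L=o(p). \tag{5}$$

The $L$ address digits are a linear function over $\mathbb F_2$ of the variables in $V$. A variable at node $a$ has the column $(\tilde A_{ja})_{0\le j<L}$. Given $U$, let the rule select variables whose columns form a basis of the span $W$ of the columns of $U$.

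Let $\kappa$ be the codimension of $W$. Identifying vectors with subsets of $\{0,\dots,L-1\}$, the fraction of nodes whose column lies in $W$ is
$$2^{-\kappa}\sum_{F\in W^\perp}\mathbb E_a\,\xi_F(a)\le2^{-\kappa}+\frac L{\sqrt N},$$
by Lemma A.1. This fraction is at least $\beta$. Eq. (5) therefore gives $2^\kappa\le2/\beta$.

Include each bit of the second feature group in $\mathcal B$ independently with probability $\theta=D^{14}/n$. Call $\mathcal B$ *good* if, for every nonempty set $F$ of table nodes, it contains a bit of a node with $\xi_F=-1$. This fails with probability at most $2^{2D^{13}}e^{-D^{14}/8}=o(1)$.

The bound of Lemma B.1 is $2\delta+80k^2/D=2\delta+o(1)$. By averaging, fix $i_*$ and a good $\mathcal B$ for which the irregular inputs have measure at most $3\delta$ under $(\mu^++\mu^-)/2$.

### D.3 Cells do not distinguish the distributions

Here $\mathcal B_1=\mathcal B$. Fix $(\omega,\mathcal A,\sigma)$. The table $u$ does not depend on $y$, and by Lemma A.3 it is uniform when $w$ is uniform. The address vector does not depend on $w$. As $y$ varies, it runs bijectively over a coset of $W$.

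Let $f$ be the indicator of the address vectors obtained from $y\in R(\omega,\mathcal A,\sigma)$. By Lemma B.2, $f$ does not depend on $w$. For a block $\mathcal Q$ with these parameters and its cell $\mathcal R$,
$$\mu(\mathcal R)=\mu(\mathcal Q)\,2^\kappa\,\mathbb Ef,\qquad\mu^\pm(\mathcal R)-\mu(\mathcal R)=\mu(\mathcal Q)\,2^\kappa\,\mathbb E_v\big[f(v)(\varphi^\pm(\zeta)-1)\big].$$
Apply Lemma D.1, and Markov's inequality at twice its bound. Except for a fraction $2^{1-p}$ of the strings $w$, both signs satisfy
$$|\mu^\pm(\mathcal R)-\mu(\mathcal R)|\le O(D^{-1/10})\,\mu(\mathcal R)+\frac4\beta\,2^{-D^{1/5}}\mu(\mathcal Q).$$
By (B1) and Eq. (5), the sum of the right side over all cells is at most
$$O(D^{-1/10})+\frac4\beta\,2^{\Lambda-D^{1/5}}=o(1).$$

Since $\varphi^\pm\le2^{2D}$, fact (B2) bounds the $\mu^\pm$-measure of the exceptional cells by
$$2^{2D+\Lambda+\lambda L+1-p}=o(1).$$
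The irregular inputs contribute at most $6\delta$ to the difference in Eq. (4). The output is constant on each cell, so that difference is at most $0.3+o(1)$. This contradicts Eq. (4). ∎

## E Helper lemmas

### E.1 High moments

**Lemma E.1.** *Let $Q$ be a real multilinear polynomial of degree at most $t$, whose coefficient vector has Euclidean norm $\nu$. Let $p\geq 2$ be even. If the variables are $pt$-wise independent uniform signs, then $\|Q\|_p\le p^{t/2}\nu$.*

*Proof.* The polynomial $Q^p$ has degree at most $pt$, so its expectation is the same as for independent signs. For those, the Bonami inequality [25, Thm. 9.21] gives $\|Q\|_p\le(p-1)^{t/2}\nu$. ∎

### E.2 Balanced majorities

For $x\in\{\pm1\}^d$, put $e_t=d^{-t/2}\sum_{|I|=t}x_I$ and $h=e_1$.

**Lemma E.2.** *For each $\delta>0$ there are $t_0$ and $\tau>0$ such that the following holds for all sufficiently large $d$. If a distribution on $\{\pm1\}^d$ satisfies $|\mathbb Ee_t|\le\tau$ for $1\le t\le t_0$, then $|\Pr[h>0]-1/2|\le\delta$.*

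*Proof.* Direct multiplication gives
$$he_t=(t+1)e_{t+1}+\frac{d-t+1}{d}\,e_{t-1}.$$
Hence $h^s$ is a linear combination of $e_0,\dots,e_s$, with coefficients bounded in terms of $s$ alone. The coefficient of $e_0$ is the $s$-th moment of $h$ under the uniform distribution. It tends to the $s$-th standard normal moment.

If the lemma failed, there would be a sequence of distributions with $d\to\infty$ and $\mathbb Ee_t\to0$ for every $t\ge1$, but with $\Pr[h>0]$ bounded away from $1/2$. All moments of $h$ would converge to the standard normal moments. The method of moments would then give $\Pr[h>0]\to1/2$, a contradiction. ∎

### E.3 The Forrelation distributions

Let $G$ be a standard Gaussian vector in $\mathbb R^D$. Let $\zeta=(\zeta',\zeta'')$ consist of the signs of $(G,\pm HG)$, and let $\varphi^\pm$ be its density. These distributions and their local near-uniformity are due to Aaronson [16]; a short proof is included.

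**Lemma E.3.** *With probability $1-o(1)$, $\pm\Phi\ge1/4$. Moreover, for $|J|\le D^{1/5}$, the marginal density satisfies $\varphi^\pm_J=1+O(D^{-1/10})$ pointwise.*

*Proof.* By the law of large numbers, the angle between a standard Gaussian vector and its sign vector tends in probability to $\arccos\sqrt{2/\pi}$. Since $H$ is symmetric and orthogonal, both $\zeta'$ and $\pm H\zeta''$ make this limiting angle with $G$. The triangle inequality for angles gives, with probability $1-o(1)$,
$$\pm\Phi\ge\cos\big(2\arccos\sqrt{2/\pi}\big)-o(1)=\frac4\pi-1-o(1)>\frac14 .$$

Let $s=|J|$. The covariance of the corresponding Gaussian coordinates has unit diagonal and off-diagonal entries of size at most $D^{-1/2}$. Its eigenvalues lie in $[1-\eta,1+\eta]$, where $\eta=s/\sqrt D$. Its density at $x$ therefore lies between
$$(2\pi(1+\eta))^{-s/2}e^{-\|x\|^2/(2(1-\eta))}\quad\text{and}\quad(2\pi(1-\eta))^{-s/2}e^{-\|x\|^2/(2(1+\eta))}.$$
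Integrating over an orthant gives
$$\Big(\frac{1-\eta}{1+\eta}\Big)^{s/2}\le\varphi_J^\pm\le\Big(\frac{1+\eta}{1-\eta}\Big)^{s/2}.$$
Both bounds are $1+O(s^2/\sqrt D)=1+O(D^{-1/10})$. ∎
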